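# Implicit solution function of linear complementarity constraints under a maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Xiang proved that, for a P₀ and Z matrix $M$, the solutions of the regularized linear complementarity problem increase to a componentwise convex solution function, at a linear rate that is uniform in the constant vector $q$. We find necessary and sufficient conditions for conclusions of this kind. Let $M$ be any real square matrix and $d$ a positive vector. We show that the least weight $d^Ty$ of a solution is a convex function of $q\in R^m$ if and only if $M$ and $d$ satisfy a maximum principle, which can be tested in polynomial time for rational data. Under this principle the regularized solutions of least weight converge for every feasible $q$. Their weights increase to the least weight at a uniform linear rate, whose best constant we compute. The matrix need not be P₀, Z or hidden Z. For P₀-matrices the principle is also necessary for the weights to increase for all $q$, and we characterize when the uniform linear rate holds in norm. For fixed rational $M$ and $d>0$, linear programs with complementarity constraints built from copies of $(M,d)$ are polynomially solvable if the principle holds, and NP-hard otherwise.

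**Keywords** Linear complementarity problem · Regularization · Maximum principle · Hidden Z-matrix · P₀-matrix

**Mathematics Subject Classification** 90C33 · 90C31

## 1 Introduction

Let $M$ be a real $m\times m$ matrix and $q\in R^m$. The linear complementarity problem LCP$(q,M)$ asks for a vector $y$ with

$$0\le y\perp q+My\ge 0. \tag{1.1}$$

When $q=q(x)$ depends on another variable, (1.1) acts as a constraint. A basic instance is the linear program with linear complementarity constraints (LPCC)

$$\begin{array}{ll}\text{minimize}& c^Tx+d^Ty\\ \text{subject to}& Ax\le b,\quad 0\le y\perp p+Nx+My\ge 0.\end{array} \tag{1.2}$$

Its feasible region is usually nonconvex. It is therefore useful to know when $y$ can be eliminated so as to leave a convex problem in $x$, and when the eliminated variable can be approximated by regularization.

Write

$$\mathcal F(q)=\{y\ge0\mid q+My\ge0\},\qquad \mathcal Y(q)=\{y\mid y\text{ solves (1.1)}\},$$

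$$\mathcal K=\{q\mid \mathcal F(q)\ne\emptyset\},\qquad \mathcal S=\{q\mid\mathcal Y(q)\neq\emptyset\}.$$

Eliminating $y$ from (1.2), and from its linear relaxation, produces the functions

$$\varphi(q)=\inf\{d^Ty\mid y\in\mathcal Y(q)\},\qquad \psi(q)=\inf\{d^Ty\mid y\in\mathcal F(q)\},$$

where $\inf\emptyset=+\infty$. For $d\ge 0$, the function $\psi$ is convex and nonincreasing, and it is piecewise linear on $\mathcal K$.

Recall that $M$ is a P₀-matrix (P-matrix) when its principal minors are nonnegative (positive), and a Z-matrix when $M_{ij}\le0$ for $i\neq j$. Chen and Xiang [3, Theorems 3.1–3.3] studied matrices that are both P₀ and Z. For these, LCP$(q,M+\mu I)$ has a unique solution $y_\mu(q)$ for each $\mu>0$. They proved that for $q\in\mathcal K$ this solution increases to the least element $y(q)$ of $\mathcal F(q)$ as $\mu\downarrow0$, that the components of $y(\cdot)$ are convex, and that

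$$\|y(q)-y_\mu(q)\|\le\mu\Gamma\|y(q)\|,\qquad \Gamma=\max\{\|M_{JJ}^{-1}\|\mid M_{JJ}\text{ nonsingular}\}. \tag{1.3}$$

Parts of this picture are known under other sufficient conditions. Mangasarian [14] showed that a linear program solves (1.1) for hidden Z-matrices, and Cottle and Pang [6] explained this by least elements. Lipschitz solution functions are obtained in [4] for Z-matrices and in [10] for parametric variational inequalities. For positive semidefinite $M$, the regularized solutions of a solvable problem converge to its least norm solution [7, Theorem 5.6.2]. For P₀ problems they are bounded if the solution set is nonempty and bounded [9]. Their limits are studied further in [17].

In this paper we start from an arbitrary matrix. We say that $M$ satisfies the *maximum principle* with respect to $d>0$ if

$$u\ge0,\quad (M^Tu)_j\le d_j\ \text{ whenever } u_j>0\qquad\Longrightarrow\qquad M^Tu\le d. \tag{1.4}$$

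Let $\mathcal W$ be the set of such $d>0$. For nonnegative matrices, (1.4) is a weighted form of Frostman's principle. Its links with comparison of masses and with equilibrium measures are classical in potential theory; see [5,12]. Here the entries of $M$ may have any signs.

Our main result is that, for every real $M$ and every $d>0$,

$$\varphi\text{ is convex on }R^m\iff\varphi=\psi\iff d\in\mathcal W.$$

If $\mathcal W\ne\emptyset$, then for $q\in\mathcal K$ the regularized problem has a unique solution $y_\mu(q)$ of least weight, the same for all $d\in\mathcal W$. We prove that it converges to a solution $y(q)$ of (1.1), and that for $d\in\mathcal W$ and $\mu_1>\mu_2>0$,

$$d^Ty_{\mu_1}(q)\le d^Ty_{\mu_2}(q)\le d^Ty(q)=\varphi(q)\le(1+\mu_2\gamma)\,d^Ty_{\mu_2}(q).$$

The constant $\gamma$ is explicit, independent of $q$, and best possible.

For a Z-matrix, $\mathcal W$ contains every positive vector, and we recover the componentwise monotonicity and convexity of [3]. Hidden Z-matrices with a positive cost vector form the strict case of (1.4). The principle also covers matrices that are neither P₀ nor hidden Z, and $y(\cdot)$ itself may be discontinuous.

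In Sect. 4 we assume only that $M$ is a P₀-matrix. We determine all $d\in R^m$ for which $d^Ty_\mu(q)$ is nondecreasing as $\mu\downarrow 0$ for every $q$. We also show that a uniform linear rate in norm holds on $\mathcal S$ exactly when each singular principal submatrix has a nonzero left null vector $u\ge0$ which, extended by zeros, satisfies $M^Tu\le0$. Sect. 5 applies the results to (1.2).

Throughout, $\|\cdot\|$ is an $\ell_p$ norm, $e_j$ is a unit vector, $e=(1,\dots,1)^T$, $\triangle$ is the symmetric difference, and $M_\mu=M+\mu I$. The empty matrix has determinant one.

## 2 *M* is a hidden Z-matrix

The cone $\mathcal K$ is generated by the $2m$ vectors $e_j$ and $-Me_j$, which we call the *generators*. For $J\subseteq\{1,\dots,m\}$, let $B_J$ have $j$th column $-Me_j$ if $j\in J$ and $e_j$ otherwise. Put $C_J=B_JR^m_+$. The matrices $B_J$ and $M_{JJ}$ are nonsingular together, and we then call $J$ *nonsingular*. For such $J$, let $y^J(q)$ and $u^J$ be the vectors that vanish outside $J$ and satisfy

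$$y^J(q)_J=-M_{JJ}^{-1}q_J,\qquad (u^J)_J=M_{JJ}^{-T}d_J.$$

Then $y^J(q)\in\mathcal Y(q)$ if and only if $q\in C_J$.

The dual of the linear program defining $\psi(q)$ maximizes $-q^Tu$ over

$$\mathcal P=\{u\ge0\mid M^Tu\le d\}.$$

In this section we assume that $d>0$ and

$$u\in\mathcal P,\quad u_k=0\qquad\Longrightarrow\qquad (M^Tu)_k<d_k\qquad(k=1,\dots,m). \tag{2.1}$$

**Theorem 2.1** *Let $d>0$ satisfy (2.1) and let $q\in\mathcal K$. Then $d^Ty$ has a unique minimizer on $\mathcal F(q)$. It equals $y^J(q)$ for some nonsingular $J$ with $q\in C_J$ and $u^J\in\mathcal P$, and so it solves LCP$(q,M)$. It is the same for all $d>0$ satisfying (2.1).*

*Proof* By (2.1), the inequalities $u_k\ge0$ and $(M^Tu)_k\le d_k$ are never both active on $\mathcal P$. A vertex has $m$ linearly independent active constraints, so it has exactly one from each pair. Hence every vertex is nondegenerate and equals $u^J$ for a nonsingular $J$, with $u^J_k>0$ for $k\in J$ and $(M^Tu^J)_k<d_k$ for $k\notin J$. Let $\mathcal G$ be the family of these sets $J$.

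The primal problem is feasible and bounded, so the dual optimum is attained at a vertex $u^J$. By complementary slackness, every minimizer $y$ vanishes outside $J$ and satisfies $(q+My)_J=0$. Thus $y=y^J(q)$ and $q\in C_J$. Conversely, $y^J(q)$ is optimal whenever $J\in\mathcal G$ and $q\in C_J$. It remains to show that $\mathcal G$ does not depend on $d$.

We have $\emptyset\in\mathcal G$. For $J\in\mathcal G$, the directions of the $m$ edges leaving $u^J$ are the rows of $B_J^{-1}$. The $i$th edge is unbounded exactly when the $i$th row is nonnegative on every generator. Otherwise it ends at another vertex with the same active constraints in all pairs except the $i$th, and the index set of that vertex is $J\triangle\{i\}$. The vertex–edge graph of a pointed polyhedron is connected. Hence $\mathcal G$ is generated from $\emptyset$ by a rule in which $d$ does not occur. ∎

*Remark 2.1* A matrix $M$ is hidden Z if there are Z-matrices $X,Y$ and vectors $r,s\ge0$ with $MX=Y$ and $r^TX+s^TY>0$. Mangasarian's cost vector is $d=r+M^Ts$, so the last condition reads $d^TX>0$.

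For $d>0$, the existence of such $X$ is equivalent to (2.1). Indeed, by scaling $u$, condition (2.1) for the index $k$ says that

$$\max\{(M^Tu)_k\mid u\ge0,\ u_k=0,\ (M^Tu)_j\le d_j\ (j\ne k)\}<d_k.$$

By duality, this means that some $z\ge0$ with $z_k=0$ satisfies $(Mz)_j\ge M_{jk}$ for $j\neq k$ and $d^Tz<d_k$. Up to a positive factor, $e_k-z$ is the $k$th column of $X$. Thus Theorem 2.1 is essentially known [6,14]; for the geometry of $\mathcal P$ see also [13,15]. We included the proof because this precise form is needed below.

## 3 *M* satisfies the maximum principle

We pass from (1.4) to the strict condition (2.1) by regularization, in the way that [3] passes from P₀ and Z matrices to nonsingular ones.

**Lemma 3.1** *Let $d>0$. Then $d\in\mathcal W$ if and only if $(M_\mu,d)$ satisfies (2.1) for every $\mu>0$. If $M$ and $d$ have integer entries of modulus at most $H$, it suffices to check $\mu=D^{-2}$, where $D=(m+1)!\,H^{m+1}$.*

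*Proof* Let $d\in\mathcal W$, and suppose $u\ge0$, $M_\mu^Tu\le d$ and $u_k=0$. On the support of $u$ we have $(M^Tu)_j<d_j$. So the hypothesis of (1.4) holds for $tu$ with some $t>1$, and

$$(M_\mu^Tu)_k=(M^Tu)_k\le d_k/t<d_k.$$

Conversely, suppose that $u$ violates (1.4), and let $T$ be its support. The largest ratio $(M^Tu)_j/d_j$ exceeds one and is attained at some $k\notin T$. Dividing $u$ by this ratio, we obtain a solution with $\varepsilon>0$ of

$$\begin{gathered}u\ge0,\quad u_j=0\ (j\notin T),\quad M^Tu\le d,\quad (M^Tu)_k=d_k,\\ (M^Tu)_j+\varepsilon\le d_j\ (j\in T),\quad 0\le\varepsilon\le1.\end{gathered} \tag{3.1}$$

Any such solution violates (2.1) for $M_\mu$ when $\mu\|u\|_\infty\le\varepsilon$. For integer data, take a vertex of (3.1) that maximizes $\varepsilon$. Cramer's rule gives $\varepsilon\ge1/D$ and $\|u\|_\infty\le D$, so (2.1) fails for $\mu=D^{-2}$. ∎

**Corollary 3.1** *For rational $M$ and $d>0$, the maximum principle can be decided in polynomial time.*

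*Proof* Multiply $M$ and $d$ by a common denominator, which does not affect (1.4). The number $D^{-2}$ has polynomial length. Condition (2.1) for $M_\mu$ states that $m$ systems of linear equations and inequalities are infeasible. ∎

Suppose that $\mathcal W\neq\emptyset$, and let $\mathcal F_\mu(q)$ be the feasible set of LCP$(q,M_\mu)$. Then

$$\mathcal F(q)\subseteq\mathcal F_{\mu_2}(q)\subseteq\mathcal F_{\mu_1}(q)\qquad\text{for }\mu_1>\mu_2>0. \tag{3.2}$$

For $q\in\mathcal K$ and $d\in\mathcal W$, Lemma 3.1 and Theorem 2.1 show that $d^Ty$ has a unique minimizer on $\mathcal F_\mu(q)$. We denote it by $y_\mu(q)$. It solves LCP$(q,M_\mu)$ and does not depend on the choice of $d\in\mathcal W$. If $M$ is a P₀-matrix, it is the only solution of that problem.

**Theorem 3.1** *Let $M$ be a real square matrix with $\mathcal W\ne\emptyset$. For every $q\in\mathcal K$, the limit $y(q)=\lim_{\mu\downarrow0}y_\mu(q)$ exists and solves LCP$(q,M)$. For every $d$ in the closure of $\mathcal W$ and $\mu_1>\mu_2>0$,*

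$$d^Ty_{\mu_1}(q)\le d^Ty_{\mu_2}(q)\le d^Ty(q)=\varphi(q)=\psi(q). \tag{3.3}$$

*In particular, $d^Ty(\cdot)$ is convex, nonincreasing and piecewise linear on $\mathcal K$. If the components of $q(x)$ are concave, then $d^Ty(q(x))$ is convex on the convex set $\{x\mid q(x)\in\mathcal K\}$.*

*Proof* First let $d\in\mathcal W$. By (3.2),

$$d^Ty_{\mu_1}(q)\le d^Ty_{\mu_2}(q)\le\psi(q). \tag{3.4}$$

Since $d>0$, the vectors $y_\mu(q)$ are bounded.

Let $y^J_\mu(q)$ and $u^J_\mu$ be the vectors of Sect. 2 formed with $M_\mu$. They exist for all $J$ and all small $\mu>0$, because $\det(M_{JJ}+\mu I)$ is a nonzero polynomial. The components of

$$y^J_\mu(q),\qquad q+M_\mu y^J_\mu(q),\qquad u^J_\mu,\qquad d-M_\mu^Tu^J_\mu$$

are rational functions of $\mu$. So they all have constant sign on some interval $(0,\bar\mu)$. At one point of this interval, Theorem 2.1 gives a set $J$ for which the four vectors are nonnegative. They are then nonnegative throughout the interval, and $y_\mu(q)=y^J_\mu(q)$ there. A bounded rational function has a limit at zero, so $y(q)$ exists.

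Passing to the limit in the regularized problem gives $y(q)\in\mathcal Y(q)$. Together with (3.4), this yields

$$\psi(q)\le\varphi(q)\le d^Ty(q)\le\psi(q),$$

which proves (3.3) for $d\in\mathcal W$.

The vectors $y_\mu(q)$ and $y(q)$ do not depend on $d$. Hence the inequalities in (3.3), and the inequalities $d^Ty(q)\le d^Tz$ for $z\in\mathcal F(q)$, extend to the closure of $\mathcal W$. This proves (3.3) in general. The remaining assertions follow from the properties of $\psi$. ∎

*Remark 3.1* The set $\mathcal W$ contains all positive vectors if and only if $M$ is a Z-matrix. For a Z-matrix, $u\ge 0$ and $u_k=0$ imply $(M^Tu)_k\le0$. If instead $M_{ik}>0$ with $i\ne k$, then $u=e_i$ violates (1.4) when $d_i\ge M_{ii}$ and $d_k<M_{ik}$. So for Z-matrices we may take $d=e_j$ in Theorem 3.1, which gives the monotone convergence and convexity in [3, Theorems 3.1 and 3.2]. The use of algebraic dependence on $\mu$ to obtain a limit is familiar in the P₀ case; see [17].

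The next theorem shows that, for positive weights, the maximum principle cannot be weakened.

**Theorem 3.2** *For any real square matrix $M$ and any $d>0$, the following are equivalent:*

(a) *$d\in\mathcal W$;*

(b) *$\varphi=\psi$ on $R^m$;*

(c) *$\varphi:R^m\to[0,+\infty]$ is convex.*

*Proof* Both functions are $+\infty$ outside $\mathcal K$, so (a) implies (b) by Theorem 3.1. Clearly (b) implies (c).

Assume (c). Let $u\ge0$ have support $T$, with $(M^Tu)_j\le d_j$ for $j\in T$, and let $k\notin T$. Put $h=\sum_{j\notin T}e_j$ and $q=th-Me_k$. The set $\{y\ge0\mid d^Ty\le d_k\}$ is compact. We can therefore choose the integer $t>0$ so large that $(q+My)_j>0$ for all $y$ in this set and all $j\notin T$.

The vector $q$ is the midpoint of $2th$ and $-2Me_k$. Since $0\in\mathcal Y(2th)$ and $2e_k\in\mathcal Y(-2Me_k)$, convexity gives

$$\varphi(q)\le d_k. \tag{3.5}$$

The infimum is attained because $d>0$ and $\mathcal Y(q)$ is closed. So some $y\in\mathcal Y(q)$ has $d^Ty\le d_k$. By complementarity and the choice of $t$, it vanishes outside $T$. Since $u^Th=0$,

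$$0\le u^T(q+My)=-(M^Tu)_k+\sum_{j\in T}(M^Tu)_jy_j\le-(M^Tu)_k+d_k.$$

This proves (1.4). ∎

We now determine the rate of convergence.

**Theorem 3.3** *Let $d\in\mathcal W$ and*

$$\gamma=\max\{u^J_j/d_j\mid J\text{ nonsingular},\ u^J\in\mathcal P,\ 1\le j\le m\}.$$

*Then for all $q\in\mathcal K$ and $\mu>0$,*

$$0\le d^Ty(q)-d^Ty_\mu(q)\le\mu\gamma\, d^Ty_\mu(q). \tag{3.6}$$

*If $\gamma>0$, no smaller constant has this property.*

*Proof* We first show that every vertex $u$ of $\mathcal P$ has the form $u^J$. The vectors $q$ for which $u$ is dual optimal form a cone with nonempty interior, and they lie in $\mathcal K$ by duality. Choose one that is not in the span of fewer than $m$ generators. With $y=y(q)$ and $w=q+My$, we have

$$q=\sum_jw_je_j+\sum_jy_j(-Me_j).$$

By complementarity at most $m$ coefficients are nonzero. By the choice of $q$, exactly $m$ are nonzero and their generators are independent. Thus the support $J$ of $y$ is nonsingular, and $w_j>0$ for $j\notin J$. Since $y$ is primal optimal by (3.3), complementary slackness gives $u=u^J$.

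Now let $q\in\mathcal K$ be arbitrary and let $u$ be an optimal dual vertex. Then $u\le\gamma d$ and $-q^Tu=d^Ty(q)$, so

$$0\le u^T\big(q+My_\mu(q)+\mu y_\mu(q)\big)\le-d^Ty(q)+d^Ty_\mu(q)+\mu\gamma\,d^Ty_\mu(q).$$

With (3.3), this proves (3.6).

For sharpness, let $J\ne\emptyset$ be nonsingular with $u=u^J\in\mathcal P$. Take $\hat y\ge0$ with support $J$, take $\hat w\ge0$ with the complementary support, and put $q=\hat w-M\hat y$. Then $d^Ty(q)=d^T\hat y$ by complementary slackness. The vector $z_\mu=y^J_\mu(q)$ tends to $\hat y$ and belongs to $\mathcal F_\mu(q)$ for small $\mu$. From $(M_\mu z_\mu)_J=(M\hat y)_J$ we get

$$d^Ty_\mu(q)\le d^Tz_\mu=d^T\hat y-\mu u^Tz_\mu.$$

Hence any constant valid in (3.6) is at least $u^T\hat y/d^T\hat y$. Letting $\hat y\to e_j$ for $j\in J$ completes the proof. ∎

For a P₀ and Z matrix and $d=e$, (3.6) reads $\|y(q)-y_\mu(q)\|_1\le\mu\gamma\|y_\mu(q)\|_1$. Here $\gamma\le\Gamma$ in the $\ell_1$ norm, so this implies (1.3) in that norm.

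The following example shows that these theorems go beyond P₀-matrices and hidden Z-matrices.

*Example 3.1* Let $L$ be a P₀ and Z matrix, let $d>0$, and let $a\in R^m$ be arbitrary. Then

$$M=L+ad^T$$

satisfies (1.4). Indeed, let $u\neq0$ satisfy its hypothesis. The P₀ property gives an index $j$ with $u_j>0$ and $(L^Tu)_j\ge0$ [7, Theorem 3.4.2]. Since $M^Tu=L^Tu+(a^Tu)d$, we get $a^Tu\le1$. If $u_k=0$, then $(L^Tu)_k\le0$, and so $(M^Tu)_k\le d_k$.

In particular, take $L=0$, $d=e$ and $a=(1,1,-1,-1)^T$. Then $M$ is neither P₀ nor Z. It is not hidden Z either. Each column of $Y=MX$ is a multiple of $a$, so $Y$ is a Z-matrix only if $Y=0$, that is, $e^TX=0$. But a Z-matrix $X$ with $r^TX>0$ for some $r\ge0$ is nonsingular [7, Sect. 3.11].

For this matrix, $e^Ty(q)=\max\{0,-q_1,-q_2\}$ on $\mathcal K$, and $\gamma=1$. At $q=(-1-\varepsilon,-1,2,2)^T$ we find

$$y_\mu(q)=\frac{e_1+e_2}{2+\mu}\quad\text{if }\varepsilon=0,\qquad y_\mu(q)=\frac{1+\varepsilon}{1+\mu}\,e_1\quad\text{if }0<\mu\le\varepsilon\le1.$$

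Thus $y(\cdot)$ is discontinuous although $e^Ty(\cdot)$ is convex. In the second case the upper bound in (3.6) is attained.

## 4 *M* is a P₀-matrix

In this section $M$ is any P₀-matrix. Then $M_\mu$ is a P-matrix, and LCP$(q,M_\mu)$ has a unique solution $y_\mu(q)$ for every $q\in R^m$. The function $y_\mu(\cdot)$ is continuous, piecewise linear and positively homogeneous, and it vanishes on $R^m_+$ [7]. Uniqueness gives

$$y_\mu(q)=y_\nu\big(q+(\mu-\nu)y_\mu(q)\big)\qquad\text{for }\mu,\nu>0. \tag{4.1}$$

We first show that monotonicity in $\mu$ and convexity in $q$ are equivalent. The vector $d$ is unrestricted, so the result also applies to a single component of $y_\mu$.

**Theorem 4.1** *Let $M$ be a P₀-matrix and $d\in R^m$. The following are equivalent:*

(a) *$d^Ty_\mu(q)\le d^Ty_\nu(q)$ for all $q\in R^m$ and $\mu>\nu>0$;*

(b) *$d^Ty_\mu(\cdot)$ is convex on $R^m$ for every $\mu>0$;*

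(c) *$d_J^T\operatorname{adj}(M_{JJ})\ge0$ for every nonempty $J$.*

*If $d>0$, each of them is equivalent to $d\in\mathcal W$.*

*Proof* Let $u^J_\mu$ be the vector $u^J$ formed with $M_\mu$. For $k\in J$, Cramer's rule and expansion in the diagonal terms $\mu$ give

$$\det(M_{JJ}+\mu I)\,(u^J_\mu)_k=\sum_{k\in S\subseteq J}\mu^{|J\setminus S|}\big(d_S^T\operatorname{adj}(M_{SS})\big)_k.$$

Hence (c) holds if and only if $u^J_\mu\ge0$ for all $J$ and all $\mu>0$.

Assume (b). Then $d^Ty_\nu(\cdot)$ is subadditive and vanishes on $R^m_+$, so (4.1) gives (a).

Assume (a). Take $\hat y\ge0$ with support $J$, take $\hat w\ge0$ with the complementary support, and put $q=\hat w-M_\mu\hat y$. For $\nu$ near $\mu$ we have $y_\nu(q)=y^J_\nu(q)$. The derivative of $d^Ty_\nu(q)$ at $\nu=\mu$ is $-(u^J_\mu)^T\hat y$, and it is nonpositive by (a). As $\hat y_J>0$ is arbitrary, $u^J_\mu\ge0$. This proves (c).

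Assume (c). For $k\notin J$ and $J'=J\cup\{k\}$, block elimination gives

$$d_k-(M_\mu^Tu^J_\mu)_k=\frac{\det(M_{J'J'}+\mu I)}{\det(M_{JJ}+\mu I)}\,(u^{J'}_\mu)_k\ge0.$$

So every $u^J_\mu$ is dual feasible for $M_\mu$. Taking for $J$ the support of $y_\mu(q)$, complementary slackness shows that $y_\mu(q)$ minimizes $d^Ty$ on $\mathcal F_\mu(q)$. This proves (b).

Finally, let $d>0$. If $d\in\mathcal W$, then (b) follows from Lemma 3.1 and Theorem 2.1 applied to $M_\mu$. If (b) holds, then every $M_\mu$ satisfies the maximum principle by Theorem 3.2. Lemma 3.1 applied to $M_\mu$ gives (2.1) for $M_{2\mu}$. Lemma 3.1 applied to $M$ then gives $d\in\mathcal W$. ∎

*Remark 4.1* Condition (c) is a weak form, allowing singular submatrices, of the $n$-step vector condition for $M^T$. Such conditions were introduced to bound the number of pivots in complementarity algorithms [1,15,16].

We next determine the P₀-matrices for which a bound like (1.3) holds. Put

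$$\Gamma_+=\max\{\|M_{JJ}^{-1}z\|\mid J\text{ nonsingular},\ z\ge0,\ \|z\|\le1\},$$

where $J=\emptyset$ contributes zero. Clearly $\Gamma_+\le\Gamma$.

**Theorem 4.2** *For a P₀-matrix $M$, the following are equivalent:*

(a) *$y(q)=\lim_{\mu\downarrow0}y_\mu(q)$ exists for every $q\in\mathcal S$, and there are $C,\mu_0>0$ such that $\|y(q)-y_\mu(q)\|\le C\mu\|y(q)\|$ for all $q\in\mathcal S$ and $0<\mu\le\mu_0$;*

(b) *the limit $y(q)$ exists for every $q\in\mathcal S$ and is continuous on $\mathcal S$;*

(c) *whenever $M_{JJ}$ is singular, there is $u\ge0$, $u\neq0$, vanishing outside $J$, with $M^Tu\le0$ and $(M^Tu)_J=0$.*

*In this case $\mathcal S=\mathcal K$ and*

$$\|y(q)-y_\mu(q)\|\le\mu\Gamma_+\|y_\mu(q)\|\qquad\text{for all }q\in\mathcal K,\ \mu>0. \tag{4.2}$$

*If $\Gamma_+>0$, it is the best constant in (4.2).*

*Proof* Let $\Omega$ be the interior of $\mathcal K$. It is dense in $\mathcal K$, and $\Omega+R^m_+\subseteq\Omega$. If $J$ is nonsingular and $q$ is interior to $C_J$, strict complementarity gives

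$$y_\mu(q)=y^J_\mu(q)\qquad\text{for small }\mu. \tag{4.3}$$

**(c) implies (a) and (4.2).** If $J$ is singular, the linear form $u^Tq$ from (c) is nonnegative on $\mathcal K$ and zero on $C_J$. Hence $C_J\cap\Omega=\emptyset$. Let $q\in\Omega$ and let $J$ be the support of $y_\nu(q)$. Then $q+\nu y_\nu(q)\in C_J\cap\Omega$, so $J$ is nonsingular.

Thus on $\Omega$ the continuous function $y_\nu$ is pieced together from the linear maps $y^J_\nu$ with $M_{JJ}$ nonsingular. Define $\Gamma_\nu$ like $\Gamma_+$, over the same sets $J$, with $(M_{JJ}+\nu I)^{-1}$ in place of $M_{JJ}^{-1}$. Then $\Gamma_\nu\to\Gamma_+$ as $\nu\downarrow0$. Summing over the linear pieces of a segment gives

$$\|y_\nu(q+z)-y_\nu(q)\|\le\Gamma_\nu\|z\|\qquad(z\ge0)$$

for $q\in\Omega$, and by continuity for $q\in\mathcal K$. By (4.1),

$$\|y_\mu(q)-y_\nu(q)\|\le(\mu-\nu)\Gamma_\nu\|y_\mu(q)\|\qquad(0<\nu<\mu). \tag{4.4}$$

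With $\mu=1$, this shows that $y_\nu(q)$ is bounded as $\nu\downarrow0$. Then (4.4) shows that it is Cauchy. Its limit solves (1.1), so $\mathcal S=\mathcal K$. Letting $\nu\downarrow0$ in (4.4) gives (4.2). For $\mu\Gamma_+\le1/2$, (4.2) implies $\|y_\mu(q)\|\le2\|y(q)\|$, and (a) follows.

In the situation of (4.3) we have $(y(q)-y_\mu(q))_J=\mu M_{JJ}^{-1}y_\mu(q)_J$, and $y(q)_J$ can be any positive vector. So $\Gamma_+$ cannot be decreased.

**(a) implies (b).** For one fixed small $\mu$, (a) gives $\|y(q)\|\le2\|y_\mu(q)\|$. Hence $y$ is bounded on bounded subsets of $\mathcal S$. By (a), the continuous functions $y_\mu$ converge uniformly on these subsets.

**(b) implies (c).** By (4.3) and continuity,

$$y(q)=y^J(q)\qquad\text{for all nonsingular }J\text{ and all }q\in C_J. \tag{4.5}$$

For a nonsingular $J$ and $w=q+My$, put $(v_j,z_j)=(y_j,w_j)$ if $j\in J$, and $(v_j,z_j)=(w_j,y_j)$ otherwise. The equation $w=q+My$ becomes $v=B_J^{-1}q+\bar Mz$, where $\bar M$ is the principal pivotal transform of $M$ on $J$. Tucker's formula [7, Sect. 4.1] states that

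$$\det\bar M_{SS}=\det M_{J\triangle S,\,J\triangle S}\big/\det M_{JJ}.$$

In particular, $\bar M$ is a P₀-matrix. Let $r^i$ be the $i$th row of $B_J^{-1}$. It takes the value $\delta_{ij}$ on the $j$th column of $B_J$, and the value $-\bar M_{ij}$ on the other generator with index $j$. In these coordinates the regularized solution satisfies

$$v^\mu=B_J^{-1}\big(q+\mu y_\mu(q)\big)+\bar Mz^\mu,\qquad 0\le v^\mu\perp z^\mu\ge0. \tag{4.6}$$

*Step 1. If $\bar M_{ii}=0$, then $r^i\ge0$, and hence $\bar M_{ij}=-r^i_j\le0$ for $j\in J$.*

Take $q=B_Jv$ with $v_i=0$ and $v_j>0$ for $j\ne i$. By (4.5), $v^\mu\to v$. So for small $\mu$ we have $z^\mu_j=0$ for all $j\ne i$, and row $i$ of (4.6) reads $0\le v_i^\mu=\mu r^iy_\mu(q)$. Dividing by $\mu$ and passing to the limit gives $\sum_{j\in J\setminus\{i\}}r^i_jv_j\ge0$. Hence $r^i_j\ge0$ for $j\in J\setminus\{i\}$. For $j\notin J$ we have $r^i_j=\delta_{ij}$. If $i\in J$, then $r^i_i=-\bar M_{ii}=0$.

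*Step 2. If $\bar M_{ii}=0$, then $r^iq\ge0$ for all $q\in\mathcal K$.*

We must show that $\bar M_{ij}\le0$ for all $j$. Suppose $\bar M_{ij}>0$. Then $j\notin J$ by Step 1. The P₀ property gives $\bar M_{ji}\le0$ and $\bar M_{jj}\ge0$, which leaves three cases.

(i) Let $\bar M_{ji}<0$. Then $J'=J\triangle\{i,j\}$ is nonsingular. Take $q=B_J\bar v$ with $\bar v_i=0$, $\bar v_j=\varepsilon$ and all other components one. For small $\varepsilon>0$, both $z=0$ and $z=(\varepsilon/|\bar M_{ji}|)e_i$ give solutions. They are $y^J(q)$ and $y^{J'}(q)$, and they are different. This contradicts (4.5).

(ii) Let $\bar M_{ji}=0$ and $\bar M_{jj}>0$. Then $J\cup\{j\}$ is nonsingular. The transform on this set has $(i,i)$ entry zero and $(i,j)$ entry $\bar M_{ij}/\bar M_{jj}>0$. This contradicts Step 1 for $J\cup\{j\}$.

(iii) Let $\bar M_{ji}=\bar M_{jj}=0$. Take $q^\varepsilon=B_J\bar v$ with $\bar v_i=-\varepsilon$, $\bar v_j=0$ and all other components one. For small $\varepsilon\ge0$, the vector $z=(\varepsilon/\bar M_{ij})e_j$ gives a solution, so $q^\varepsilon\in\mathcal S$. By (4.5) at $q^0$ and continuity, we can fix $\varepsilon>0$ such that the solution $y(q^\varepsilon)$ has $v_k>0$ for all $k\ne i,j$. Then $z^\mu_k=0$ for these $k$ and small $\mu$. Since $r^j\ge0$ by Step 1 and $j\notin J$, row $j$ of (4.6) gives

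$$v^\mu_j=\mu r^jy_\mu(q^\varepsilon)\ge\mu\, y_\mu(q^\varepsilon)_j=\mu z^\mu_j.$$

Complementarity forces $z^\mu_j=0$. Row $i$ now gives $v_i^\mu=-\varepsilon+\mu r^iy_\mu(q^\varepsilon)\to-\varepsilon$, contradicting $v^\mu\ge0$.

*Step 3. The union $U$ of the cones $C_J$ with $J$ nonsingular equals $\mathcal K$.*

Otherwise there is $q'\in\Omega\setminus U$, because $U$ is closed. Choose $q''>0$ outside each of the proper subspaces spanned by $q'$ and at most $m-2$ generators. The segment from $q''\in U$ to $q'$ lies in $\Omega$ and meets no face of dimension at most $m-2$ of these cones. Its last point $q^*$ in $U$ is not interior to $U$. So $q^*$ lies in the relative interior of a facet $\{q\in C_J\mid r^iq=0\}$, with $J$ nonsingular.

If $\bar M_{ii}=0$, then Step 2 contradicts $q^*\in\Omega$. If $\bar M_{ii}>0$, then $J\triangle\{i\}$ is nonsingular, and its cone shares this facet and lies on the other side of it. Then $q^*$ is interior to $U$, again a contradiction.

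*Step 4. Conclusion.*

By Step 3 and (4.5), $y$ is continuous and piecewise linear on the convex set $\mathcal K$. So it has a Lipschitz constant $\Lambda$. Let $q\in\Omega$ and $\hat y\in\mathcal Y(q)$. Choose $\mu>0$ with $\mu\Lambda<1$ and $\tilde q=q-\mu\hat y\in\mathcal K$. The map $z\mapsto y(\tilde q+\mu z)$ is a contraction of $R^m_+$, and its fixed point solves LCP$(\tilde q,M_\mu)$. So does $\hat y$. By uniqueness $\hat y$ is the fixed point, that is, $\hat y=y(q)$. Thus (1.1) has exactly one solution for $q\in\Omega$.

Let $J$ be singular. If $C_J$ met $\Omega$, then $\Omega$ would contain a point $B_Jv$ with $v>0$. Moving $v$ along a null vector of $B_J$ would give several solutions at that point. Hence $C_J\cap\Omega=\emptyset$. By separation, some $u\ne0$ satisfies $u^Tq\ge0$ on $\mathcal K$ and $u^Tq\le0$ on $C_J$. As $C_J\subseteq\mathcal K$, we have $u^Tq=0$ on $C_J$. Evaluating $u$ on the generators gives (c). ∎

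*Remark 4.2* A P₀ and Z matrix satisfies Theorem 4.2(c), by the Perron–Frobenius theorem applied to $\alpha I-M_{JJ}^T$ with $\alpha$ large. Since then $0\le y_\mu(q)\le y(q)$, the bound (4.2) contains (1.3). Uniqueness in the interior of $\mathcal S$, obtained in Step 4, defines the class U of Cottle and Stone [8]. The use of pivotal transforms to study the solvability of P₀ problems goes back to Aganagić and Cottle [2].

*Example 4.1* A symmetric positive semidefinite matrix whose kernel is spanned by a positive vector satisfies Theorem 4.2(c), because its proper principal submatrices are nonsingular. The first matrix below is of this type, and it is neither P nor Z:

$$\begin{pmatrix}2&1&-3\\1&2&-3\\-3&-3&6\end{pmatrix},\qquad\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\begin{pmatrix}1&2&0\\0&1&2\\2&0&1\end{pmatrix}.$$

The other two show that the maximum principle and the uniform rate in norm are independent. The second has $e\in\mathcal W$ by Example 3.1, but it violates Theorem 4.2(c). The third is a P-matrix, so (4.2) holds. However, (1.4) with $u=d_ie_i$ requires $2d_1\le d_2$, $2d_2\le d_3$ and $2d_3\le d_1$, so $\mathcal W=\emptyset$.

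## 5 Applications

We compare the LPCC (1.2) with its linear relaxation

$$\begin{array}{ll}\text{minimize}& c^Tx+d^Ty\\ \text{subject to}& Ax\le b,\quad y\ge0,\quad p+Nx+My\ge 0.\end{array} \tag{5.1}$$

The following result extends the reformulation in [3, Proposition 4.1].

**Proposition 5.1** *Let $d$ belong to the closure of $\mathcal W$. Then (1.2) and (5.1) have the same optimal value. If $(x^*,y^*)$ solves (5.1), then $(x^*,y(p+Nx^*))$ solves (1.2). If instead $d>0$ and $d\notin\mathcal W$, then the optimal values differ for some choice of the remaining data.*

*Proof* Every feasible point of (1.2) is feasible for (5.1). If $(x,z)$ is feasible for (5.1), then by Theorem 3.1 the point $(x,y(p+Nx))$ is feasible for (1.2), with no larger objective value. For the last assertion, Theorem 3.2 gives $p$ with $\varphi(p)\ne\psi(p)$, and we set $A$, $b$, $c$ and $N$ to zero. ∎

When the maximum principle fails, the difficulty is not confined to this relaxation.

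**Proposition 5.2** *Fix a rational matrix $M$ and a rational vector $d>0$. Consider the LPCCs with matrix $\operatorname{diag}(M,\dots,M)$ and weight $(d,\dots,d)$, where the number of blocks and the remaining rational data form the input. If $d\in\mathcal W$, the optimal value can be computed in polynomial time. Otherwise computing it is NP-hard.*

*Proof* The maximum principle passes to direct sums, so the first assertion follows from Proposition 5.1.

Let $d\notin\mathcal W$, and let $u$ violate (1.4) at the index $k$. Choose $h$ and $t$ as in the proof of Theorem 3.2. That proof shows that (3.5) fails. Hence

$$f(s)=\varphi\big(2sth-2(1-s)Me_k\big)-2(1-s)d_k$$

satisfies $f(0)\le0$, $f(1)\le0$ and $f(1/2)>0$. The set $\{s\in[0,1]\mid f(s)\le0\}$ is the projection of a finite union of rational polyhedra. So there are rational $\alpha<\beta$ with $f(\alpha)\le0$, $f(\beta)\le0$, and $f>0$ on $(\alpha,\beta)$. The values $f(\alpha)$ and $f(\beta)$ are rational.

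Subtract from $f$ its chord over $[\alpha,\beta]$, and rescale this interval to $[0,1]$. We obtain rational affine maps $\bar q(s)$ and $\ell(s)$ such that $\varphi(\bar q(s))-\ell(s)$ is zero at $s=0,1$ and belongs to $(0,+\infty]$ for $0<s<1$.

Given a rational system $Ax\le b$ in $n$ variables, consider

$$\begin{array}{ll}\text{minimize}& \sum_{i=1}^n\big(d^Ty^i-\ell(x_i)\big)\\ \text{subject to}& Ax\le b,\quad 0\le x\le e,\quad y^i\in\mathcal Y(\bar q(x_i)),\quad i=1,\dots,n.\end{array}$$

Up to an additive constant, this is an LPCC of the stated form. Its objective is nonnegative on the feasible set. That set is a finite union of polyhedra, so a finite optimal value is attained. The optimal value is therefore zero exactly when $Ax\le b$ has a solution in $\{0,1\}^n$. Deciding this is NP-complete [11]. ∎

## 6 Final remark

For a positive weight, the maximum principle is the exact condition for convexity of the least weight of a solution. It also yields monotone convergence of the regularized weights at a sharp uniform rate. For P₀-matrices, Theorems 4.1 and 4.2 give exact conditions for monotonicity, for convexity of the regularized weights, and for the uniform rate in norm.

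Two restrictions remain. First, the necessity statements let $q$ vary freely, and a particular family $q=p+Nx$ may behave well without the conditions. Second, Theorem 3.2 requires $d>0$. For $d=0$, convexity of $\varphi$ is just convexity of $\mathcal S$, which we do not characterize.

## References

1. Adler, I., Cottle, R.W., Pang, J.-S.: Some LCPs solvable in strongly polynomial time with Lemke's algorithm. Math. Program. **160**, 477–493 (2016)
2. Aganagić, M., Cottle, R.W.: A constructive characterization of Q₀-matrices with nonnegative principal minors. Math. Program. **37**, 223–231 (1987)
3. Chen, X., Xiang, S.: Implicit solution function of P₀ and Z matrix linear complementarity constraints. Math. Program. **128**, 1–18 (2011)
4. Chen, X., Xiang, S.: Newton iterations in implicit time-stepping scheme for differential linear complementarity systems. Math. Program. **138**, 579–606 (2013)
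5. Choquet, G., Deny, J.: Modèles finis en théorie du potentiel. J. Analyse Math. **5**, 77–135 (1956/57)
6. Cottle, R.W., Pang, J.-S.: A least-element theory of solving linear complementarity problems as linear programs. Math. Oper. Res. **3**, 155–170 (1978)
7. Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
8. Cottle, R.W., Stone, R.E.: On the uniqueness of solutions to linear complementarity problems. Math. Program. **27**, 191–213 (1983)
9. Facchinei, F., Kanzow, C.: Beyond monotonicity in regularization methods for nonlinear complementarity problems. SIAM J. Control Optim. **37**, 1150–1161 (1999)
10. Han, S., Pang, J.-S.: Continuous selections of solutions to parametric variational inequalities. SIAM J. Optim. **34**, 870–892 (2024)
11. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum, New York (1972)
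12. Kishi, M.: Maximum principles in the potential theory. Nagoya Math. J. **23**, 165–187 (1963)
13. Klaus, L.: A strongly polynomial reduction for linear programs over grids. arXiv:1405.1827 (2014)
14. Mangasarian, O.L.: Linear complementarity problems solvable by a single linear program. Math. Program. **10**, 263–270 (1976)
15. Morris, W.D., Lawrence, J.: Geometric properties of hidden Minkowski matrices. SIAM J. Matrix Anal. Appl. **10**, 229–232 (1989)
16. Pang, J.-S., Chandrasekaran, R.: Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. Math. Program. Study **25**, 13–27 (1985)
17. Sznajder, R., Gowda, M.S.: On the limiting behavior of the trajectory of regularized solutions of a P₀-complementarity problem. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, pp. 371–379. Kluwer, Dordrecht (1999)
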